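\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\CalX}{\mathcal X}
\newcommand{\CalH}{\mathcal H}
\newcommand{\CalL}{\mathcal L}
\newcommand{\CalG}{\mathcal G}
\newcommand{\CalZ}{\mathcal Z}
\newcommand{\BX}{\mathbf X}
\newcommand{\Bx}{\mathbf x}
\newcommand{\By}{\mathbf y}
\newcommand{\Bz}{\mathbf z}
\newcommand{\Bh}{\mathbf h}
\newcommand{\Bl}{\mathbf l}
\newcommand{\one}{\mathbf 1}

\title{Exact convergence rates for Gaussian process emulators\\ with and without boundary information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process (GP) emulator can be conditioned on the known behavior of a computer code along the faces of its input domain. We determine how much this improves convergence, for product Mat\'ern kernels of half-integer smoothness $\nu$ and $n$ independent uniform design points in dimension $d\ge2$. For a smooth response and $1\le p\le 2$, the expected $L^p$ error is $n^{-2\nu-1+o(1)}$ when all faces are known. If even one face is unknown, it is generically $n^{-\nu-1+o(1)}$. Both rates are exact on every open set, however far it lies from the boundary, so a missing face does not merely create a boundary layer. The cause is a general delocalization of the kriging error: for the standard GP and every function in its native space, the $L^1$ convergence exponent on any open set equals the global $L^2$ exponent. The proofs combine leave-one-out identities with an expansion property of random designs.

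\medskip\noindent
\textit{Keywords:} Gaussian process, kriging, computer experiment, boundary information, superconvergence, random design.
\end{abstract}

\section{Introduction}

Expensive computer codes are routinely replaced by Gaussian process (GP) emulators (Sacks et al., 1989). On the input domain $\CalX=[0,1]^d$, a common covariance is a product of one-dimensional Mat\'ern kernels. The code output $f$ is often known on some faces of $\CalX$, because the physics simplifies there, and several methods build this knowledge into a GP (Tan, 2018; Vernon, Jackson and Cumming, 2019). Ding, Mak and Wu (2019) introduced the BdryGP model for this purpose, and asked how much faster an emulator converges once it knows the boundary. In later work they observe steeper error curves for related models and leave the explanation open (Ding, Mak and Wu, 2025).

Two considerations suggest that nothing should be gained away from the boundary. First, for every design, boundary information changes the posterior variance at an interior point by at most a constant factor. The uniform rate stated by Ding, Mak and Wu (2019) for the whole native space is in fact unattainable (Proposition~\ref{prop:nogain} below). Second, consider a fixed smooth $f$, as in their experiments. Boundary conditions are known to double the rate of kernel interpolation for such functions (Schaback, 1999; Sloan and Kaarnioja, 2025; Karvonen, Santin and Wenzel, 2025). But the loss without them is understood as a boundary effect (Johnson, 2004; Schaback, 2018). For BdryGP in one dimension, or on a sparse grid, the doubled rate holds in the interior whether or not the boundary is known.

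We show that on random designs boundary information does improve the rate, and that it does so everywhere. Let $d\ge 2$, let the kernel have smoothness $\nu=m-1/2$ with $m\ge1$ an integer, and let $\hat f_n$ be the predictor from $n$ independent uniform points. Call a face \textit{known} if $f$ and its first $m-1$ normal derivatives are given on it. BdryGP is the case $m=1$. Our first main result is that, for generic smooth $f$, every nonempty open set $U$ and $1\le p\le 2$,
\begin{equation}\label{eq:intro}
\E\|f-\hat f_n\|_{L^p(U)}=
\begin{cases}
n^{-2m+o(1)}&\text{if all faces are known},\\
n^{-m-1/2+o(1)}&\text{otherwise}.
\end{cases}
\end{equation}
For BdryGP the two rates are $n^{-2}$ and $n^{-3/2}$. Our second main result shows that the mechanism is general. For the standard GP, \textit{every} $f$ in the native space and every $b>0$,
\begin{equation}\label{eq:intro2}
\E\|f-\hat f_n\|_{L^1(U)}\le n^{-b+o(1)}
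\quad\Longleftrightarrow\quad
\E\|f-\hat f_n\|_{L^2(\CalX)}\le n^{-b+o(1)}.
\end{equation}
A singularity of $f$ anywhere thus sets the rate everywhere, even where $f$ vanishes identically.

The upper bounds in \eqref{eq:intro} follow from known methods. The new part is the lower bounds, whose idea is as follows. Under a product kernel, a design point interacts with the points in about $L=(\log n)^{d-1}$ boxes of different shapes, each holding about $L$ points. An isolated residual of size one therefore creates errors of size $1/L$ at about $L^2$ places. This preserves the $\ell^2$ norm but increases the $\ell^p$ norm for every $p<2$. Leave-one-out residuals and prediction errors have the same distribution, so the $\ell^p$ norm cannot be carried by isolated residuals.

Section 2 describes the model. Section 3 collects properties of random designs. Section 4 proves that the prediction error is delocalized. Section 5 derives \eqref{eq:intro} and \eqref{eq:intro2} and compares them with existing rates, and Section 6 concludes. The lemmas are proved in the Appendix.

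\section{The BdryGP model}

\subsection{Gaussian process modeling}

Consider a GP with mean $\mu$, kernel $k$ and native space $\CalH$, and suppose $g:=f-\mu\in\CalH$. For a design $\BX=\{\Bx_1,\dots,\Bx_n\}$, the error of the posterior mean $\hat f$ is
\[
e_{\BX}=f-\hat f=g-\sum_{i}w_i\,k(\cdot,\Bx_i),\qquad w=k(\BX,\BX)^{-1}g(\BX).
\]
It is the orthogonal projection of $g$ onto $\CalZ_{\BX}=\{\phi\in\CalH:\phi|_{\BX}=0\}$. Write $k_{\BX}$ for the posterior covariance and $\sigma^2_{\BX}(\Bz)=k_{\BX}(\Bz,\Bz)$. Then $\sigma_{\BX}(\Bz)$ is the supremum of $\phi(\Bz)$ over the unit ball of $\CalZ_{\BX}$. We use the standard update and leave-one-out formulas (Dubrule, 1983):
\begin{equation}\label{eq:update}
e_{\BX\cup\{\Bz\}}=e_{\BX}-\frac{e_{\BX}(\Bz)}{\sigma_{\BX}^2(\Bz)}\,k_{\BX}(\cdot,\Bz),
\qquad
w_i=\frac{e_{\BX\setminus\{\Bx_i\}}(\Bx_i)}{\sigma^2_{\BX\setminus\{\Bx_i\}}(\Bx_i)} .
\end{equation}

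\subsection{Boundary information}

Fix an integer $m\ge1$ and parameters $\omega_j>0$. Put $\CalL_j=(\omega_j^2-\partial_j^2)^m$ and $\CalL=\CalL_1\cdots\CalL_d$. The Green's function $k_j^0$ of $\CalL_j$ on $\mathbb R$ is a Mat\'ern kernel of smoothness $m-1/2$. Let $k_j$ be this kernel conditioned on the derivatives of order less than $m$ at each endpoint $t\in\{0,1\}$ for which the face $\{x_j=t\}$ is known. We take $k(\Bx,\By)=\prod_jk_j(x_j,y_j)$. With no known faces this is the \textit{standard GP}. For $m=1$ it is, up to a constant factor, the BdryMat\'ern kernel of Ding, Mak and Wu (2019). We need four properties.
\begin{itemize}
\item[(K1)] $\CalH$ consists of the functions in the mixed Sobolev space $H^m_{mix}(\CalX)$ whose normal derivatives of order less than $m$ vanish on the known faces. The two norms are equivalent.
\item[(K2)] $\CalL_jk_j(\cdot,t)=\delta_t$ on $(0,1)$.
\item[(K3)] If $0$ is an unknown endpoint, then $(\omega_j-\partial_j)^mk_j(\cdot,t)=0$ on $[0,t)$.
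\item[(K4)] $k_j(s,t)>0$ unless $s$ or $t$ is a known endpoint.
\end{itemize}
The first three follow directly from the form of $k_j^0$, which is also positive. If only $0$ is known, (K4) follows from $k_j(s,t)=\int_0^{s\wedge t}G(s-u)G(t-u)\,du$, where $G(u)=u^{m-1}e^{-\omega_ju}/(m-1)!$. If both endpoints are known, it is the classical fact that a disconjugate operator with leading term $(-1)^m\partial^{2m}$, subject to $m$-fold zeros at both endpoints, has a positive Green's function (Coppel, 1971, Chapter 3).

The condition $g\in\CalH$ says that $\mu$ matches the boundary information. Let $C^{2m}_{mix}$ be the space of functions with continuous derivatives of order up to $2m$ in each variable. If $f\in C^{2m}_{mix}$ and $\mu$ is the conditional mean of the standard GP given the known faces, then $g\in\CalH\cap C^{2m}_{mix}$.

Below, $c,C>0$ are constants independent of $n$, boxes are axis-parallel with nonempty interior, and open sets are nonempty subsets of $(0,1)^d$. For $\Bh\in(0,1]^d$, let $[\Bh]=\prod_jh_j$ and $R(\Bz,\Bh)=\prod_j[z_j-h_j,z_j+h_j]$. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Define the bump function
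\[
\psi_{\Bz,\Bh}(\Bx)=\prod_{j=1}^d e^{\omega_j(x_j-z_j)}\chi\Big(\frac{x_j-z_j}{h_j}\Big).
\]
Since $\CalL_j$ annihilates $e^{\omega_jx_j}$,
\begin{equation}\label{eq:bump}
|\CalL\psi_{\Bz,\Bh}(\Bx)|\le C[\Bh]^{-2m}\,\one\{h_j/2<|x_j-z_j|<h_j\text{ for all }j\}.
\end{equation}
The squared Sobolev norm of the bump is at most $C[\Bh]^{1-2m}$. Hence
\begin{equation}\label{eq:varlow}
\sigma_{\BX}^2(\Bz)\ge c[\Bh]^{2m-1}\quad\text{if $R(\Bz,\Bh)$ meets neither $\BX$ nor a known face.}
\end{equation}

\subsection{Where boundary information does not help}

The following proposition explains why we study fixed smooth functions and scattered designs.

\begin{prop}\label{prop:nogain}
Let $K\subset(0,1)^d$ be compact, and let any set of faces be known.
\begin{enumerate}
\item[(a)] For every design, $c\,\sigma^0_{\BX}\le\sigma_{\BX}\le\sigma^0_{\BX}$ on $K$, where $\sigma^0_{\BX}$ refers to the standard GP.
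\item[(b)] For any sequence of $n$-point designs and any positive $t_n=o(n^{1/2-m})$, some $g\in\CalH$ has $\|e_{\BX}\|_{L^\infty}\ne O(t_n)$.
\item[(c)] If $m=1$, $g\in\CalH\cap C^2_{mix}$ and $\BX$ is a dyadic sparse grid, then $\|e_{\BX}\|_{L^\infty(K)}=O(n^{-2}[\log n]^{3(d-1)})$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take a smooth cutoff supported in $(0,1)^d$ and equal to one on $K$. Multiplication by it maps $H^m_{mix}$ boundedly into $\CalH$ and preserves zeros.

(b) Some interior box with $\Bh=(\frac1{8n},\frac14,\dots,\frac14)$ misses $\BX$. By \eqref{eq:varlow}, the map $g\mapsto e_{\BX}$ from $\CalH$ to $L^\infty$ has norm at least $cn^{1/2-m}$. Now apply the uniform boundedness principle.

(c) Let $I_l$ be one-dimensional kriging on the grid of spacing $2^{-l}$. The predictor is the Smolyak sum of the operators $\bigotimes_j(I_{l_j}-I_{l_j-1})$ over $|\Bl|:=\sum_jl_j\le J$ (Plumlee, 2014), and $n\asymp2^JJ^{d-1}$. The function $\phi-I_l\phi$ vanishes on the grid, and $\CalL_j(\phi-I_l\phi)=\CalL_j\phi$ between grid points. It is therefore $O(4^{-l}\|\phi\|_{C^2})$ on compact subsets of $(0,1)$. So the error on $K$ is at most $C\sum_{|\Bl|>J}4^{-|\Bl|}\le C4^{-J}J^{d-1}$.
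\end{proof}

Part (b) with $m=1$ rules out the uniform rate $n^{-1}[\log n]^{2(d-1)}$ stated in Theorem 5 of Ding, Mak and Wu (2019).

\section{Interpolation on random designs}

From now on $d\ge2$, and $\Bx_1,\Bx_2,\dots$ are independent and uniform on $\CalX$. We write $e_n$, $\sigma_n$ and $\CalZ_n$ for the design $\BX_n=\{\Bx_1,\dots,\Bx_n\}$, take $n$ large, and put
\[
\ell=\log_2n,\qquad L=\ell^{\,d-1},\qquad v=L/n .
\]
An event has \textit{overwhelming probability} if its complement has probability $O(n^{-C})$ for every $C$. We write $A\prec B$, or $B\succ A$, if for each $\epsilon>0$ the inequality $A\le n^\epsilon B$ holds with overwhelming probability. For deterministic quantities this means $A\le n^{o(1)}B$. Every variable whose expectation we take is bounded by a power of $n$, so $\prec$ can be used under expectations at a cost smaller than any power of $n$.

\subsection{Functions vanishing on the design}

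The first lemma is a version of the bound of Krieg and Ullrich (2021).

\begin{lem}\label{lem:sampling}
Simultaneously for all $\phi\in\CalZ_n$,
\[
\|\phi\|_{L^s}\prec n^{-m+(1/2-1/s)_+}\|\phi\|_{\CalH}\quad(1\le s\le\infty),\qquad
\max_{|\alpha|_\infty<m}\|\partial^\alpha\phi\|_{L^\infty}\prec n^{-1/2}\|\phi\|_{\CalH}.
\]
In particular, $\sup_{\Bz}\sigma_n^2(\Bz)\prec n^{1-2m}$.
\end{lem}

Our main argument gains only a small power of $\log n$. We therefore also need the logarithmic order of the posterior variance.

\begin{lem}\label{lem:variance}
For each $\kappa>0$ and $\Bz\in\CalX$, we have $\sigma_n^2(\Bz)\le\ell^{\kappa}\,nv^{2m}$ with overwhelming probability. The probability bound is uniform in $\Bz$.
\end{lem}

\subsection{Geometry of the design}

The next lemma concerns the $2n$ points $\Bx_1,\dots,\Bx_{2n}$. Measure the closeness of two points by
\[
\tau(\By,\Bz)=1+\log_2\frac{v}{\prod_j|y_j-z_j|}\quad\text{if }\prod_j|y_j-z_j|\le v,
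\]
and $\tau(\By,\Bz)=0$ otherwise. Write $\tau_{ii'}=\tau(\Bx_i,\Bx_{i'})$. The set $\{\By\in[-1,1]^d:\prod_j|y_j|\le s\}$ has volume at most $Cs(1+\log(1/s))^{d-1}$, so
\begin{equation}\label{eq:tau}
\Prob\{\tau(\Bx_i,\Bz)\ge t\}\le C2^{-t}v(\ell+t)^{d-1},\qquad t\ge1,\ \Bz\in\CalX.
\end{equation}

\begin{lem}\label{lem:geometry}
\begin{enumerate}
\item[(a)] Fix $\gamma,\delta\in(0,1]$, and let $\Bh^l=\delta\,(2^{-l},\,2^ln^{-1-\gamma},\,1,\dots,1)$ for integers $0\le l\le(1+\gamma)\ell$. Let $\CalG$ be the event that for each $i\le 2n$, some box $R(\Bx_i,\Bh^l)$ contains none of the other points. Let $\CalG'\supset\CalG$ be the same event with $\Bx_1$ deleted. Then $\Prob(\CalG^c)\le Cn^{-\gamma}$ and $\Prob(\CalG'\setminus\CalG)\le C\ell n^{-1-\gamma}$.
\item[(b)] Fix $\eta\in(0,1/8)$, put $b=\lceil2/\eta\rceil$, and split $[0,1]$ into $\lfloor n^{1-\eta}\rfloor$ equal intervals. With probability at least $1-1/n$, every set $S$ of at most $n^{1-4\eta}$ of the points occupies at least $|S|/b$ intervals in its first coordinate or in its second.
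\item[(c)] Fix $\rho\in(0,1)$ and $q>2$, and put $\theta=\rho/24$. With probability at least $1-1/n$,
\[
\sum_{i'\ne i}(\tau_{ii'}/\ell)^{(d-1)q}\,\one\{\tau_{ii'}\le\theta\ell\}\le\rho\qquad\text{for all }i\le2n .
\]
\end{enumerate}
\end{lem}

\section{Delocalization of the prediction error}

Throughout this section, $g\in\CalH$ is fixed and satisfies, for some $a\ge0$,
\begin{equation}\label{eq:assume}
\E\|e_n\|_{\CalH}^2\prec n^{-2a}.
\end{equation}
No further smoothness is assumed. Put $r=n^{-m-a}$ and $r_s=n^{(1/2-1/s)_+}r$. Removing points can only increase $\|e_{\BX}\|_{\CalH}$. Splitting the design into $\lceil\ell\rceil$ independent blocks and applying Markov's inequality to each, we get $\|e_n\|_{\CalH}\prec n^{-a}$. Lemma~\ref{lem:sampling} then gives
\begin{equation}\label{eq:upper}
\|e_n\|_{L^s}\prec r_s,\qquad 1\le s\le\infty .
\end{equation}
Consequently $\E\|e_n\|_{L^s(V)}\succ r_s$ is equivalent to $\E\|e_n\|^s_{L^s(V)}\succ r_s^s$.

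One more design point changes the error very little. With $c_0=1/(2md)$,
\begin{equation}\label{eq:increment}
\E\|e_{n+1}-e_n\|_{L^s}^s\prec n^{-c_0}r_s^s,\qquad 2\le s<\infty .
\end{equation}
Indeed, $e_{n+1}-e_n$ lies in $\CalZ_n$, and its norm is $|e_n(\Bx_{n+1})|/\sigma_n(\Bx_{n+1})\le\|e_n\|_{\CalH}$. With probability $1-O(n^{-c_0})$, \eqref{eq:varlow} applies to the cube about $\Bx_{n+1}$ with $[\Bh]=n^{-1-c_0}$. Therefore
\[
\E\|e_{n+1}-e_n\|^2_{\CalH}\prec n^{-c_0-2a}+n^{(1+c_0)(2m-1)}r^2\prec n^{-c_0-2a},
\]
and Lemma~\ref{lem:sampling} gives \eqref{eq:increment}.

We now show that if \eqref{eq:upper} is sharp somewhere, it is sharp everywhere. In both theorems, $n$ may be restricted to any infinite set of sample sizes, the same in the hypothesis and the conclusion.

\subsection{From one region to all regions}

\begin{theorem}\label{thm:transport}
Let $2\le s<\infty$, and let $V\subset\CalX$ be a closed box meeting no known face. If $\E\|e_n\|_{L^s(V)}\succ r_s$, then $\E\|e_n\|_{L^s(V')}\succ r_s$ for every closed box $V'\subset(0,1)^d$.
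\end{theorem}

\begin{proof}
We prove the conclusion for any closed box $V'$ that meets no known face and shares a side $V'_j=V_j$ with $V$. The general case follows by passing through $V_1\times V_2'\times\dots\times V_d'$.

Fix a small $\epsilon>0$ and let $h=n^{-1-\epsilon}$. Call $\Bz\in V$ \textit{isolated} if $z_j$ is more than $2h$ away from the endpoints of $V_j$ and from the $j$th coordinates of the design points. Let $T$ be the rest of $V$. Split $[0,1]$ into $n$ equal intervals $I$. With overwhelming probability each contains at most $\ell$ of those coordinates. Applying $\sup_I\phi^2\le Cn\int_I(\phi^2+n^{-2m}|\phi^{(m)}|^2)$ along lines in direction $j$, we obtain
\[
\int_Te_n^2\le C\ell n^{-\epsilon}\big(\|e_n\|_{L^2}^2+n^{-2m}\|e_n\|^2_{\CalH}\big)\prec n^{-\epsilon}r^2 .
\]
By \eqref{eq:upper} in $L^\infty$, it follows that $\int_T|e_n|^s\prec n^{-\epsilon}r_s^s$. Hence $\E\int_{V\setminus T}|e_n|^s\succ r_s^s$.

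Let $\Bz$ be isolated, and let $\Omega(\Bz)=\{\Bx\in V':|x_j-z_j|\le h\}$. On each segment crossing $\Omega(\Bz)$ in direction $j$, (K2) gives
\[
\CalL_jk_{\BX_n}(\cdot,\Bz)=\delta_{z_j}\prod_{j'\ne j}k_{j'}(x_{j'},z_{j'}).
\]
The product is at least $c$, by (K4). Testing against $\chi((x_j-z_j)/h)$ and using H\"older's inequality yields $\int_{\Omega(\Bz)}|k_{\BX_n}(\cdot,\Bz)|^s\ge ch^{1+(2m-1)s}$. Now take $\Bz=\Bx_{n+1}$. By \eqref{eq:update} and Lemma~\ref{lem:sampling}, when $\Bz$ is isolated,
\[
|e_n(\Bz)|^s\prec n^{1+2ms\epsilon}\int_{\Omega(\Bz)}\big(|e_n|^s+|e_{n+1}|^s\big).
\]
Take expectations on the event that $\Bz$ is isolated. The integral of $|e_n|^s$ contributes at most $2h\,\E\|e_n\|^s_{L^s(V')}$. Among $\Bx_1,\dots,\Bx_{n+1}$, the points isolated from the others have disjoint slabs $\Omega$. By exchangeability, the integral of $|e_{n+1}|^s$ thus contributes at most $(n+1)^{-1}\E\|e_{n+1}\|^s_{L^s(V')}$. With \eqref{eq:increment},
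\[
r_s^s\prec n^{2ms\epsilon}\big(\E\|e_n\|^s_{L^s(V')}+n^{-c_0}r_s^s\big).
\]
Since $\epsilon$ is arbitrarily small, the claim follows.
\end{proof}

\subsection{From $L^2$ to $L^1$}

Theorem~\ref{thm:transport} still allows the error to sit on a few slabs of width $1/n$. The next theorem, which is the core of the paper, excludes this. Its second step is modeled on null-space properties of expander graphs (Berinde et al., 1998--2008 line of work; see Berinde et al., 2008). The contrast between $p<2$ and $p=2$ also appears for sparse random matrices in Guruswami, Manohar and Mosheiff (2022).

\begin{theorem}\label{thm:flat}
Let $V$ be a closed box inside an open set $U$. If $\E\|e_n\|_{L^2(V)}\succ r$, then $\E\|e_n\|_{L^1(U)}\succ r$.
\end{theorem}

\begin{proof}
Let $e_n'$ be the error for the independent design $\Bx_{n+1},\dots,\Bx_{2n}$. The function $g$ cancels in the difference
\[
F=e_n'-e_n=\sum_{i\le2n}w_i\,k(\cdot,\Bx_i).
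\]
Put $u_i=nv^{2m}w_i$. By (K2), every smooth $\psi$ supported in $(0,1)^d$ satisfies
\begin{equation}\label{eq:test}
\sum_{i\le 2n}u_i\psi(\Bx_i)=nv^{2m}\int F\,\CalL\psi .
\end{equation}
For a set $A\subset\CalX$, write $\|u\|_{p,A}=(\frac1{2n}\sum_{\Bx_i\in A}|u_i|^p)^{1/p}$.

\medskip\noindent\textit{Test functions and parameters.}
Fix $\eta\in(0,1/8)$, let $b$ be as in Lemma~\ref{lem:geometry}(b), and put $\zeta=n^{-\eta/(2d)}$. For $j\in\{1,2\}$, let $\mathcal S_j$ be the set of $\Bh$ with $[\Bh]=v$ whose entries other than $h_j$ are powers of two in $[\zeta^2,\zeta]$. Then $|\mathcal S_j|\asymp L$ and $h_j\le n^{\eta-1}\le\zeta$. Define
\[
\Psi^j_{\Bz}=|\mathcal S_j|^{-1}\sum_{\Bh\in\mathcal S_j}\psi_{\Bz,\Bh},\qquad\text{so that }\Psi^j_{\Bz}(\Bz)=1 .
\]
If $\By\in R(\Bz,\Bh)$ and $[\Bh]=v$, each dyadic entry of $\Bh$ has at most $\tau(\By,\Bz)$ possible values. Also, the sets in \eqref{eq:bump} are disjoint for distinct $\Bh\in\mathcal S_j$. Hence, for some $C_\eta\ge1$,
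\begin{equation}\label{eq:Psi}
|\Psi^j_{\Bz}(\By)|\le C_\eta\big(\tau(\By,\Bz)/\ell\big)^{d-1},\qquad
\|\CalL\Psi^j_{\Bz}\|_{L^q}\le CL^{-1}v^{-2m}(Lv)^{1/q}.
\end{equation}
Choose, in this order,
\[
\rho=(12bC_\eta)^{-3},\quad\theta=\frac{\rho}{24},\quad
\gamma=\frac1{7m}\min\Big\{\theta,\frac{\eta}{2d},c_0\Big\},\quad
\frac1p=\frac12+\frac\gamma4,\quad\frac1q=\frac12-\frac\gamma4 .
\]
Then $2<q<3$. Write $V^t=V+[-t,t]^d$, fix $\delta$ with $V^{2\delta}\subset U$, and let $W=V^\delta$. Let $\CalG$ be the event of Lemma~\ref{lem:geometry}(a).

\medskip\noindent\textit{Step 1: discarding exceptional points.}
On $\CalG$, apply \eqref{eq:test} to the bump on an empty box $R_i$ about $\Bx_i\in W$. This bounds $|u_i|$ by $CL^{2m}n^{(2m-1)\gamma}$ times the mean of $|F|$ over $R_i$. At most $2^d$ empty boxes of one shape cover a given point, since two centers in the same orthant about that point would lie in each other's boxes. There are $O(\ell)$ shapes, each of volume of order $n^{-1-\gamma}$. So on $\CalG$,
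\begin{equation}\label{eq:inverse}
\|u\|_{s,W}\le n^{3m\gamma}\|F\|_{L^s(U)}\quad(s=1,2),\qquad\text{and hence}\qquad\|u\|_{2,W}\prec n^{3m\gamma}r.
\end{equation}
There are $\lfloor\delta/\zeta\rfloor$ disjoint shells $V^t\setminus V^{t-\zeta}$ in $W\setminus V$. We can therefore choose a deterministic $t\in[\zeta,\delta]$ such that $D=V^t$ and $D^-=V^{t-\zeta}$ satisfy
\begin{equation}\label{eq:shell}
\E\,\one_{\CalG}\|u\|^2_{2,D\setminus D^-}\prec\zeta n^{6m\gamma}r^2\le n^{-\gamma}r^2 .
\end{equation}

Let $\mathcal C$ be the set of \textit{crowded} points: those $\Bx_i\in W$ with $\tau_{ii'}>\theta\ell$ for some other $\Bx_{i'}\in W$. We claim that
\begin{equation}\label{eq:crowded}
\E\,\one_{\CalG}\|u\|^2_{2,\mathcal C}\prec n^{6m\gamma-\theta}r^2\le n^{-\gamma}r^2 .
\end{equation}
By symmetry, the left side is at most $\sum_{i>1}\E[\one_{\CalG}u_1^2;\ \Bx_1,\Bx_i\in W,\ \tau_{1i}>\theta\ell]$. Let superscripts $(1)$ and $(1,i)$ refer to $\BX_n$ with the indicated points deleted; deleting $\Bx_i$ has no effect if $i>n$. On the event in question, \eqref{eq:update} and \eqref{eq:varlow} give $|u_1|\prec n^{2m\gamma}|e^{(1)}(\Bx_1)|$. The same formulas, with $|k_{\BX}(\Bx,\Bz)|\le\sigma_{\BX}(\Bx)\sigma_{\BX}(\Bz)$ and Lemma~\ref{lem:sampling}, give
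\[
|e^{(1)}(\Bx_1)|\prec n^{m\gamma}\big(|e^{(1,i)}(\Bx_1)|+|e^{(1,i)}(\Bx_i)|\big).
\]
The function $e^{(1,i)}$ is independent of $(\Bx_1,\Bx_i)$. Given either of these two points, the event $\tau_{1i}>\theta\ell$ has probability $\prec n^{-1-\theta}$, by \eqref{eq:tau}. Each term of the sum is thus $\prec n^{6m\gamma-1-\theta}r^2$, which proves \eqref{eq:crowded}.

\medskip\noindent\textit{Step 2: sparse weights produce a large error.}
Assume the events of Lemma~\ref{lem:geometry}(b) and (c). Among the uncrowded points in $D^-$, let $S$ consist of the $\lfloor n^{1-4\eta}\rfloor$ with largest $|u_i|$, or all of them if there are fewer. The remaining ones have $|u_i|\le2n^{4\eta}\|u\|_{1,W}$.

Let $\Bx_i\in S$ and $j\in\{1,2\}$. The function $\Psi^j_{\Bx_i}$ is supported in $\Omega_{ij}=\{\Bx\in D:|x_j-x_{ij}|\le n^{\eta-1}\}$. As $\Bx_i$ is uncrowded, \eqref{eq:Psi} and Lemma~\ref{lem:geometry}(c) give
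\[
\Big(\sum_{i'\ne i}|\Psi^j_{\Bx_i}(\Bx_{i'})|^q\Big)^{1/q}\le C_\eta\rho^{1/q}\le\frac1{12b}.
\]
By \eqref{eq:test}, \eqref{eq:Psi} and H\"older's inequality,
\begin{equation}\label{eq:onepoint}
|u_i|\le Cn^{1/p}L^{2/q-1}\|F\|_{L^p(\Omega_{ij})}+\frac1{12b}\Big(\sum_{\Bx_{i'}\in\Omega_{ij}}|u_{i'}|^p\Big)^{1/p}.
\end{equation}
For each $j\in\{1,2\}$ and each interval of Lemma~\ref{lem:geometry}(b) that $S$ occupies in coordinate $j$, select the pair $(i,j)$ for which $\Bx_i\in S$ is the occupant with largest $|u_i|$. Apply Lemma~\ref{lem:geometry}(b) to the sets $\{\Bx_i\in S:|u_i|^p>\lambda\}$ and integrate over $\lambda>0$. This shows that the sum of $|u_i|^p$ over the selected pairs is at least $b^{-1}\sum_{S}|u_i|^p$.

No point lies in more than six selected slabs $\Omega_{ij}$. Taking the $\ell^p$ norm of \eqref{eq:onepoint} over the selected pairs, and using $2/q-1=-\gamma/2$, we get
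\[
\|u\|_{p,S}\le CL^{-\gamma/2}\|F\|_{L^p(D)}+\tfrac12\|u\|_{p,D}.
\]
Adding the points of $D$ outside $S$ and absorbing the last term gives
\[
\|u\|_{p,D}\le C\big(L^{-\gamma/2}\|F\|_{L^p(D)}+n^{4\eta}\|u\|_{1,W}+\|u\|_{2,\mathcal C}+\|u\|_{2,D\setminus D^-}\big).
\]
Define
\[
\Phi=\big(\E\|e_n\|^p_{L^p(D)}\big)^{1/p},\qquad
\Lambda=\big(\E\|e_n\|^p_{L^1(U)}\big)^{1/p},\qquad
\Gamma=\big(\E\,\one_{\CalG}\|u\|^p_{p,D}\big)^{1/p}.
\]
The two events assumed in this step fail with probability at most $2/n$, and \eqref{eq:inverse} controls that case. Using \eqref{eq:inverse}, \eqref{eq:shell} and \eqref{eq:crowded}, we conclude that
\begin{equation}\label{eq:Gammaup}
\Gamma\le CL^{-\gamma/2}\Phi+Cn^{4\eta+3m\gamma}\Lambda+n^{-\gamma/3}r .
\end{equation}

\medskip\noindent\textit{Step 3: the weights are as large as the error.}
By symmetry, $\Gamma^p=\E[\one_{\CalG}\one_D(\Bx_1)|u_1|^p]$. By \eqref{eq:update} and Lemma~\ref{lem:variance}, we have $|u_1|\ge\ell^{-\gamma/4}|e^{(1)}(\Bx_1)|$ with overwhelming probability. Both $e^{(1)}$ and $\CalG'$ are independent of $\Bx_1$. So \eqref{eq:upper} and Lemma~\ref{lem:geometry}(a) give
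\[
\E\big[\one_{\CalG^c}\,e^{(1)}(\Bx_1)^2\big]
\le\E\big[\one_{(\CalG')^c}\|e^{(1)}\|_{L^2}^2\big]+\E\big[\one_{\CalG'\setminus\CalG}\|e^{(1)}\|^2_{L^\infty}\big]
\prec n^{-\gamma}r^2 .
\]
Moreover $\E[\one_D(\Bx_1)|e^{(1)}(\Bx_1)|^p]=\E\|e_{n-1}\|^p_{L^p(D)}$. Together with \eqref{eq:increment}, these facts yield
\begin{equation}\label{eq:Gammalow}
\Gamma\ge\ell^{-\gamma/4}\Phi-n^{-\gamma/3}r .
\end{equation}

\medskip\noindent\textit{Step 4: conclusion.}
The hypothesis and \eqref{eq:upper} give $r^2\prec r_\infty^{2-p}\Phi^p$, that is, $\Phi\succ n^{-\gamma/4}r$. Since $d\ge2$, we have $L\ge\ell$. Thus $L^{-\gamma/2}\Phi$ and $n^{-\gamma/3}r$ are both $o(\ell^{-\gamma/4}\Phi)$. Comparing \eqref{eq:Gammaup} with \eqref{eq:Gammalow},
\[
\Lambda\succ n^{-4\eta-3m\gamma}\Phi\succ n^{-5\eta}r .
\]
Finally, \eqref{eq:upper} gives $\Lambda^p\prec r^{p-1}\E\|e_n\|_{L^1(U)}$. Hence $\E\|e_n\|_{L^1(U)}\succ n^{-10\eta}r$, and $\eta$ was arbitrary.
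\end{proof}

\section{Convergence rates}

\subsection{Exact rates with and without boundary information}

Let $\partial_{\mathbf n}$ denote the outward normal derivative on a face.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $g=f-\mu\in\CalH\cap C^{2m}_{mix}$ be nonzero, and let $U$ be any open set.
\begin{enumerate}
\item[(a)] If all faces are known, then
\[
\E\|f-\hat f_n\|_{L^p(U)}=n^{-2m+o(1)},\qquad1\le p\le2 .
\]
For $2<p\le\infty$, the left side is at most $n^{-2m+1/2-1/p+o(1)}$.
\item[(b)] If $(\omega_j+\partial_{\mathbf n})^mg\not\equiv0$ on some unknown face $\{x_j=t\}$, then
\[
\E\|f-\hat f_n\|_{L^p(U)}=n^{-m-\min(1/2,\,1/p)+o(1)},\qquad 1\le p\le\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds we use the duality argument of Schaback (1999). Consider the kernel $k_j^0$ on $[0,1]$. The representers of the $2m$ functionals $\phi\mapsto\phi^{(i)}(t)$, with $i<m$ and $t\in\{0,1\}$, are linearly independent solutions of $\CalL_jy=0$. They therefore span all solutions. So any $y\in C^{2m}[0,1]$ differs from $\int_0^1k_j^0(\cdot,s)\CalL_jy(s)\,ds$ by a combination of them. In other words,
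\begin{equation}\label{eq:green}
\langle y,\phi\rangle=\int_0^1\phi\,\CalL_jy+\sum_{t\in\{0,1\}}\sum_{i<m}\beta_{t,i}(y)\,\phi^{(i)}(t),
\end{equation}
where the functionals $\beta_{t,i}$ are bounded on $C^{2m}[0,1]$. Apply \eqref{eq:green} in each variable to $\|e_n\|_{\CalH}^2=\langle g,e_n\rangle_{\CalH}$. By Lemma~\ref{lem:sampling},
\[
\|e_n\|_{\CalH}^2\le C\max_{|\alpha|_\infty<m}\|\partial^\alpha e_n\|_{L^\infty}\prec n^{-1/2}\|e_n\|_{\CalH}.
\]
If all faces are known, the endpoint terms vanish, and $\|e_n\|_{\CalH}^2=\int e_n\CalL g\prec n^{-m}\|e_n\|_{\CalH}$. Thus \eqref{eq:assume} holds with $a=m$ in case (a) and with $a=1/2$ in case (b). All the upper bounds follow from \eqref{eq:upper}.

For the lower bounds, let $P$ be a constant-coefficient differential operator of order $i$, and suppose $P\phi\ge c$ on an interval of length $h\le 1$. Testing against a nonnegative bump and using H\"older's inequality gives, on that interval,
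\begin{equation}\label{eq:seed}
\int|\phi|^s\ge c'h^{is+1}.
\end{equation}

In case (a), $\CalL_1g\not\equiv0$, since otherwise the boundary conditions would force $g=0$. After a change of sign, $\CalL_1g\ge c$ on an interior box $V$. Split $V_1$ into $2n$ equal intervals. At least $n$ of them contain no first coordinate of a design point, and over these $\CalL_1e_n=\CalL_1g$ by (K2). So \eqref{eq:seed} gives $\|e_n\|_{L^2(V)}\ge cn^{-2m}=cr$. Theorems~\ref{thm:transport} and~\ref{thm:flat} now give $\E\|e_n\|_{L^1(U)}\succ r$.

In case (b), we may assume that the face is $\{x_1=0\}$. After a change of sign, $(\omega_1-\partial_1)^mg\ge c$ on a closed box $V$ that touches this face and no other. With probability at least $1/4$, no design point has first coordinate below $1/n$. In that case (K3) gives $(\omega_1-\partial_1)^me_n\ge c$ on $V\cap\{x_1<1/n\}$. By \eqref{eq:seed},
\[
\E\|e_n\|_{L^s(V)}\ge cn^{-m-1/s}=cr_s,\qquad 2\le s<\infty .
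\]
Theorem~\ref{thm:transport} gives the claim for $2\le p<\infty$, and letting $s\to\infty$ gives it for $p=\infty$. Theorem~\ref{thm:flat} gives it for $p=1$, and hence for $1\le p\le 2$.
\end{proof}

\textit{Remark 1}: The condition in (b) fails only on a proper closed subspace of responses. For the standard GP with zero mean, it holds for $f\equiv1$ and for the corner peak function used by Ding, Mak and Wu (2019). For BdryGP the theorem gives a complete dichotomy. When $m=1$, we have $\beta_{t,0}(y)=(\omega_j+\partial_{\mathbf n})y(t)$ in \eqref{eq:green}. So if the condition in (b) fails, the proof and conclusion of (a) apply.

\textit{Remark 2}: The upper bounds hold with overwhelming probability. It follows that the lower bounds are not caused by polynomially rare designs. For each $\epsilon>0$ and large $n$, the error exceeds $n^{-\epsilon}$ times its exact rate with probability at least $n^{-\epsilon}$.

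\subsection{Local and global rates}

For a nonnegative sequence, define $\mathrm{rate}(A_n)=\sup\{b:A_n=O(n^{-b})\}$.

\begin{theorem}\label{thm:local}
Let $d\ge2$, suppose no face is known, and let $f-\mu\in H^m_{mix}(\CalX)$. Then for every open set $U$,
\[
\mathrm{rate}\big(\E\|f-\hat f_n\|_{L^1(U)}\big)
=\mathrm{rate}\big(\E\|f-\hat f_n\|_{L^2(\CalX)}\big)
=m+\tfrac12\,\mathrm{rate}\big(\E\|f-\hat f_n\|_{\CalH}^2\big).
\]
\end{theorem}

\begin{proof}
Let $A_n=\E\|e_n\|^2_{\CalH}$ and $a=\frac12\mathrm{rate}(A_n)$. By \eqref{eq:upper}, the first two rates are at least $m+a$. So we may assume $a<\infty$, and then \eqref{eq:assume} holds. By Theorem~\ref{thm:transport} with $V=\CalX$ and Theorem~\ref{thm:flat}, it suffices to show that $\E\|e_n\|^2_{L^2}\succ r^2$ along an infinite set of $n$.

Suppose not. Then $\E\|e_n\|_{L^2}^2\le n^{-\epsilon}r^2$ for some $\epsilon\in(0,1)$ and all large $n$. Let $w_i$ be the weights for the design $\BX_{2n}$. By orthogonality,
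\[
\|e_n\|^2_{\CalH}-\|e_{2n}\|^2_{\CalH}=\langle e_n,g-e_{2n}\rangle_{\CalH}=\sum_{n<i\le2n}w_i\,e_n(\Bx_i).
\]
Take $\CalG$ from Lemma~\ref{lem:geometry}(a) with $\gamma=\epsilon/(4m)$ and $\delta=1$. On $\CalG$, \eqref{eq:update} and \eqref{eq:varlow} give
\[
|w_i|\le Cn^{(1+\gamma)(2m-1)}|e_{\BX_{2n}\setminus\{\Bx_i\}}(\Bx_i)|.
\]
Use the Cauchy--Schwarz inequality on $\CalG$, and $\|e_n\|_{\CalH}\prec n^{-a}$ on $\CalG^c$. This gives
\[
A_n-A_{2n}\prec n^{2m+2m\gamma}\big(\E\|e_{2n-1}\|_{L^2}^2\,\E\|e_n\|^2_{L^2}\big)^{1/2}+n^{-\gamma-2a}\prec n^{-\gamma-2a}.
\]
The design sequence is almost surely dense, so $A_n\to0$. Summing over $n,2n,4n,\dots$ gives $A_n\prec n^{-\gamma-2a}$, which contradicts the definition of $a$.
\end{proof}

\subsection{Comparison with existing results}

\begin{table}[t]
\caption{Rates for smooth responses and $1\le p\le2$, up to factors $n^{o(1)}$. The first row is for surface splines of order $m$, and the others are for product kernels.}
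\label{tab:rates}
\centering\small
\begin{tabular}{lllll}
\toprule
\textit{Work}&\textit{Design}&\textit{Boundary}&\textit{Type}&\textit{Rate}\\
\midrule
Johnson (2004)&Quasi-uniform&Unknown&Exact, global $L^p$&$n^{-(m+1/p)/d}$\\
Krieg and Ullrich (2021)&Random&Any&Upper, global $L^2$&$n^{-m}$\\
\quad with Schaback (1999)&Random&Known&Upper, global $L^2$&$n^{-2m}$\\
\midrule
Proposition~\ref{prop:nogain} ($m=1$)&Sparse grid&Any&Upper, interior $L^\infty$&$n^{-2}$\\
Theorem~\ref{thm:main}(a)&Random&Known&Exact, every $L^p(U)$&$n^{-2m}$\\
Theorem~\ref{thm:main}(b)&Random&A face unknown&Exact, every $L^p(U)$&$n^{-m-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} lists the closest earlier rates. The exponent $m+1/p$ of Johnson (2004) is the signature of a boundary layer, in which an error of size $h^m$ occupies a strip of width $h$. Theorem~\ref{thm:main}(b) has an exponent of this form for $p\ge2$. It differs in that the improvement stops at $p=2$, and in that removing a neighborhood of the boundary changes nothing. The superconvergence bounds of Sloan and Kaarnioja (2025) and Karvonen, Santin and Wenzel (2025) show that boundary conditions suffice for a doubled global rate. Theorem~\ref{thm:main} shows that here they are needed for a doubled rate on any open set. Recent work on random points and mixed smoothness beyond $L^2$ (Dai and Prymak, 2026; D\~ung, 2026) gives norming sets and upper bounds for least squares, rather than local lower bounds for kriging.

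In every $L^p(U)$, $1\le p\le\infty$, complete boundary information therefore divides the error by at least $n^{\nu-o(1)}$. For $p\le2$, the standard GP needs $n^{4m/(2m+1)+o(1)}$ runs to match $n$ runs with a known boundary. The exponent is $4/3$ for BdryGP and $12/7$ for the Mat\'ern-$5/2$ kernel. Knowing one face per variable, as assumed by Ding, Mak and Wu (2019), does not change the exponent.

\section{Conclusion}

For product Mat\'ern emulators on random designs, complete boundary information improves the convergence exponent from $\nu+1$ to $2\nu+1$ throughout the input domain, while knowledge of only some faces leaves it unchanged. The reason is that the kriging error cannot remain localized in two or more dimensions.

These results concern a fixed kernel and dimension, and they do not quantify the factors $n^{o(1)}$. We have not determined the exact rate in Theorem~\ref{thm:main}(a) for $p>2$, nor whether the lower bounds hold with probability tending to one. For $\nu>1/2$, the interior rate when only the values of $f$ are known on the boundary also remains open.

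\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H. and Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. \textit{46th Allerton Conference}.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \textit{C. R. Math.} 334, 495--500.
\item Coppel, W. A. (1971). \textit{Disconjugacy}. Lecture Notes in Math. 220, Springer.
\item Dai, F. and Prymak, A. (2026). Sampling discretization of the uniform norm for hyperbolic-cross trigonometric polynomials. arXiv:2610.07679.
\item Ding, L., Mak, S. and Wu, C. F. J. (2019). BdryGP: a new Gaussian process model for incorporating boundary information. arXiv:1908.08868.
\item Ding, L., Mak, S. and Wu, C. F. J. (2025). The BdryMat\'ern GP: reliable incorporation of boundary information on irregular domains for Gaussian process modeling. arXiv:2507.09178.
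\item Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. \textit{Math. Geol.} 15, 687--699.
\item D\~ung, D. (2026). Least squares sampling recovery of mixed smoothness classes beyond the $L_2$ case. arXiv:2612.03648.
\item D\~ung, D., Temlyakov, V. and Ullrich, T. (2018). \textit{Hyperbolic Cross Approximation}. Birkh\"auser.
\item Guruswami, V., Manohar, P. and Mosheiff, J. (2022). $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. \textit{37th Computational Complexity Conference}.
\item Johnson, M. J. (2004). The $L_p$-approximation order of surface spline interpolation for $1\le p\le2$. \textit{Constr. Approx.} 20, 303--324.
\item Karvonen, T., Santin, G. and Wenzel, T. (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.
\item Krieg, D. and Ullrich, M. (2021). Function values are enough for $L_2$-approximation. \textit{Found. Comput. Math.} 21, 1141--1151.
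\item Plumlee, M. (2014). Fast prediction of deterministic functions using sparse grid experimental designs. \textit{J. Amer. Statist. Assoc.} 109, 1581--1591.
\item Sacks, J., Welch, W. J., Mitchell, T. J. and Wynn, H. P. (1989). Design and analysis of computer experiments. \textit{Statist. Sci.} 4, 409--423.
\item Schaback, R. (1999). Improved error bounds for scattered data interpolation by radial basis functions. \textit{Math. Comp.} 68, 201--216.
\item Schaback, R. (2018). Superconvergence of kernel-based interpolation. \textit{J. Approx. Theory} 235, 1--19.
\item Sloan, I. H. and Kaarnioja, V. (2025). Doubling the rate: improved error bounds for orthogonal projection with application to interpolation. \textit{BIT Numer. Math.} 65.
\item Tan, M. H. Y. (2018). Gaussian process modeling with boundary information. \textit{Statist. Sinica} 28, 621--648.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} 12, 389--434.
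\item Vernon, I., Jackson, S. E. and Cumming, J. A. (2019). Known boundary emulation of complex computer models. \textit{SIAM/ASA J. Uncertain. Quantif.} 7, 838--876.
\item Wasilkowski, G. W. and Wo\'zniakowski, H. (2007). The power of standard information for multivariate approximation in the randomized setting. \textit{Math. Comp.} 76, 965--988.
\end{list}}

\appendix
\section{Appendix}

\subsection{Hierarchical projections}

Let $P_l$ be the $L^2[0,1]$ projection onto piecewise polynomials of degree at most $m$ on the dyadic intervals of length $2^{-l}$. Put $P_{-1}=0$, $\Delta_l=P_l-P_{l-1}$ and $\Delta_{\Bl}=\bigotimes_j\Delta_{l_j}$. For $N=2^J\le n$, let $Q=\sum_{|\Bl|\le J}\Delta_{\Bl}$, with kernel $Q(\Bx,\By)$, and let $B_s=N^{1-1/s}L^{1/s}$. For $2\le s<\infty$ and $\phi\in\CalH$,
\begin{gather}
\|Q(\Bx,\cdot)\|_{L^s}\le CB_s,\qquad\|Q\|_{L^2\to L^s}\le CN^{1/2-1/s},\label{eq:Q1}\\
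\|\phi-Q\phi\|_{L^2}\le CN^{-m}\|\phi\|_{\CalH},\qquad\|\phi-Q\phi\|_{L^\infty}\le CN^{-m}B_2\|\phi\|_{\CalH}.\label{eq:Q2}
\end{gather}
These are standard hyperbolic cross estimates (D\~ung, Temlyakov and Ullrich, 2018). We recall their proofs for this basis.

We have $|\Delta_l(x,y)|\le C2^l\one\{|x-y|\le2^{1-l}\}$. For $a_l\ge0$, Hardy's inequality gives $\|\sum_la_l\one\{|\cdot|\le2^{1-l}\}\|_{L^s}^s\le C\sum_la_l^s2^{-l}$. Applying it in each variable, $\|Q(\Bx,\cdot)\|^s_{L^s}\le C\sum_{|\Bl|\le J}2^{(s-1)|\Bl|}\le CB_s^s$.

For the second bound, let $s>2$ and $M=\sum_l2^{-l(1/2-1/s)}\Delta_l$. With $G=(\sum_l|\Delta_l\phi|^2)^{1/2}$, we have $|\Delta_l\phi|\le\min(G,C2^{l/2}\|\phi\|_{L^2})$. Hence $|M\phi|\le CG^{2/s}\|\phi\|_{L^2}^{1-2/s}$, so $M$ is bounded from $L^2$ to $L^s$. By Minkowski's inequality, so is $M^{\otimes d}$. Now use $Q=M^{\otimes d}\sum_{|\Bl|\le J}2^{|\Bl|(1/2-1/s)}\Delta_{\Bl}$.

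Finally, Whitney's inequality and $H^m=B^m_{2,2}$ give $\sum_l4^{ml}\|\Delta_l\phi\|^2_{L^2}\le C\|\phi\|^2_{H^m}$ in one variable. Taking tensor products,
\begin{equation}\label{eq:jackson}
\sum_{\Bl}4^{m|\Bl|}\|\Delta_{\Bl}\phi\|_{L^2}^2\le C\|\phi\|_{\CalH}^2 .
\end{equation}
This implies \eqref{eq:Q2}, by $\|\Delta_{\Bl}\phi\|_{L^\infty}\le C2^{|\Bl|/2}\|\Delta_{\Bl}\phi\|_{L^2}$ and the Cauchy--Schwarz inequality.

\subsection{Proof of Lemma \ref{lem:sampling}}

Take $N\asymp n/(L\ell^2)$. Since $Q(\Bx,\Bx)\le CNL$, the matrix Chernoff inequality (Tropp, 2012) shows that, with probability at least $1-CNLe^{-c\ell^2}$,
\[
\|Q\phi\|_{L^2}^2\le\frac2n\sum_{i\le n}Q\phi(\Bx_i)^2\qquad\text{for all }\phi .
\]
For $\phi\in\CalZ_n$ we have $Q\phi(\Bx_i)=-\sum_{|\Bl|>J}\Delta_{\Bl}\phi(\Bx_i)$. With overwhelming probability, every dyadic box $R$ contains at most $C\ell^2(1+n|R|)$ design points. For this, a union bound over the boxes of volume at least $1/(2n)$ suffices. As $\Delta_{\Bl}\phi$ is piecewise polynomial,
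\[
\frac1n\sum_{i\le n}\Delta_{\Bl}\phi(\Bx_i)^2\le C\ell^2(1+2^{|\Bl|}/n)\|\Delta_{\Bl}\phi\|_{L^2}^2 .
\]
Sum the square roots over $|\Bl|>J$, and use \eqref{eq:jackson} and \eqref{eq:Q2}. We find a constant $C_1$ such that, with overwhelming probability,
\begin{equation}\label{eq:lossy}
\|\phi\|_{L^2}\le\ell^{C_1}n^{-m}\|\phi\|_{\CalH}\qquad\text{for all }\phi\in\CalZ_n .
\end{equation}
Extend $\phi$ to $\mathbb R^d$ by the tensor product of a one-dimensional extension operator that is bounded on both $L^2$ and $H^m$. Let $\Pi(\xi)=\prod_j(1+|\xi_j|)$. Splitting the Fourier integral at $\Pi=n$ and using the Cauchy--Schwarz inequality gives, for $0\le i<m$,
\[
\int\Pi^{i}|\hat\phi|\le CL^{1/2}n^{i+1/2}\big(\|\phi\|_{L^2}+n^{-m}\|\phi\|_{\CalH}\big).
\]
The cases $i=0$ and $i=m-1$ give the two uniform bounds. H\"older's inequality gives the other values of $s$.\qed

\subsection{Proof of Lemma \ref{lem:variance}}

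We use iterated Monte Carlo correction, as in Wasilkowski and Wo\'zniakowski (2007). We also track an $L^q$ norm in order to obtain overwhelming probability.

Talagrand's inequality is used in the following form (Bousquet, 2002). Let $\bar Y$ be the mean of $n'$ independent copies of a random element $Y$ of a separable Banach space. Suppose $\|Y\|\le K$, and $\E\,\xi(Y)^2\le\Sigma^2$ for all functionals $\xi$ of norm one. Then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:talagrand}
\|\bar Y-\E Y\|\le2\E\|\bar Y-\E Y\|+C\Sigma\sqrt{t/n'}+CKt/n' .
\end{equation}

Fix $\beta>0$, and put $q=2+2C_1/\beta$, $T=\lceil C_1/\beta\rceil$ and $t=\ell^{1+\beta}$. Take $T$ disjoint batches of $n'=\lfloor n/T\rfloor$ design points. Choose $N\asymp\ell^{-8\beta}n/L$, and let $\lambda=N^{-m}B_2$. Because $L\ge\ell$,
\[
NL/n'\le C\ell^{-8\beta},\qquad t/n'\le C\ell^{-7\beta}/N .
\]

\textit{Claim.} Let $\pi$ be a function independent of a given batch, with $\|\pi\|_{L^s}\le B_s$ for $s\in\{2,q\}$. There is a function $\pi^+$, determined by $\pi$ and the batch, such that with overwhelming probability
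\[
\|\pi^+\|_{L^s}\le\ell^{-\beta}B_s\quad(s\in\{2,q\}),\qquad
\Big|\int(\pi-\pi^+)\phi\Big|\le2\lambda\|\phi\|_{\CalH}\quad\text{for all }\phi\in\CalZ_n.
\]

To prove this, let $A=N\ell^\beta$ and $\tilde\pi=\pi\one\{|\pi|\le A\}$. Then $\|\pi-\tilde\pi\|_{L^2}^2\le A^{2-q}B_q^q=\ell^{-2C_1}B_2^2$. By \eqref{eq:lossy}, replacing $\pi$ by $\tilde\pi$ costs at most $\lambda\|\phi\|_{\CalH}$. With $\By_1,\dots,\By_{n'}$ the batch, define
\[
\Xi(\phi)=\int\tilde\pi\phi-\frac1{n'}\sum_i\tilde\pi(\By_i)\phi(\By_i),\qquad\pi^+(\Bx)=\Xi\big(Q(\Bx,\cdot)\big).
\]
For $\phi\in\CalZ_n$, we have $\int\tilde\pi\phi=\Xi(\phi)=\int\pi^+\phi+\Xi(\phi-Q\phi)$.

Apply Rosenthal's inequality at each $\Bx$, then Jensen's inequality and \eqref{eq:Q1}:
\begin{align*}
\E\|\pi^+\|_{L^s}^s
&\le C\int\Big(\frac1{n'}\int\tilde\pi(\By)^2Q(\Bx,\By)^2d\By\Big)^{s/2}d\Bx
+\frac{C}{n'^{\,s-1}}\iint|\tilde\pi(\By)Q(\Bx,\By)|^s\,d\By\,d\Bx\\
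&\le C\big[(NL/n')^{s/2}+(N/n')^{s-1}L\big]\|\tilde\pi\|_{L^s}^s\le C(\ell^{-4\beta}B_s)^s .
\end{align*}
Now use \eqref{eq:talagrand} in $L^s$ with $Y=\tilde\pi(\By)Q(\By,\cdot)$. By \eqref{eq:Q1}, we may take $K=CAB_s$ and $\Sigma=CAN^{1/2-1/s}$. This gives $\|\pi^+\|_{L^s}\le C\ell^{-5\beta/2}B_s$.

Next use \eqref{eq:talagrand} in the dual of $\CalH$, with $Y(\phi)=\tilde\pi(\By)(\phi-Q\phi)(\By)$. By \eqref{eq:Q2}, the expectation term is at most $C\lambda B_2/\sqrt{n'}$, and we may take $K=CA\lambda$ and $\Sigma=CAN^{-m}$. All three terms are $o(\lambda)$. So $|\Xi(\phi-Q\phi)|\le\lambda\|\phi\|_{\CalH}$, and the claim follows.

Start from $\pi_0=Q(\Bz,\cdot)$ and apply the claim, suitably rescaled, to each batch in turn. We obtain $\pi_T$ with $\|\pi_T\|_{L^2}\le C\ell^{-C_1}B_2$. For $\phi$ in the unit ball of $\CalZ_n$, \eqref{eq:Q2} and \eqref{eq:lossy} give
\[
|\phi(\Bz)|\le|(\phi-Q\phi)(\Bz)|+\Big|\int(\pi_0-\pi_T)\phi\Big|+\Big|\int\pi_T\phi\Big|\le C\lambda .
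\]
Hence $\sigma_n^2(\Bz)\le CN^{1-2m}L\le C\ell^{8\beta(2m-1)}nv^{2m}$. Taking $\beta=\kappa/(16m)$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:geometry}}

(a) Condition on $\Bx_i$. Another point $\Bx_{i'}$ lies in $R(\Bx_i,\Bh^l)$ for some number $t_{i'}=O(\ell)$ of consecutive values of $l$. The intersection of $s$ consecutive boxes has volume at most $C2^{-s}n^{-1-\gamma}$. Hence $\Prob(t_{i'}\ge s)\le C\ell2^{-s}n^{-1-\gamma}$ for $s\ge1$, and
\[
\E\,2^{\sum_{i'}t_{i'}}\le(1+C\ell^2n^{-1-\gamma})^{2n}\le2 .
\]
If no box is empty, then $\sum_{i'}t_{i'}\ge(1+\gamma)\ell$. This has probability at most $2n^{-1-\gamma}$, and a union bound gives $\Prob(\CalG^c)\le4n^{-\gamma}$.

When $\CalG$ fails, the failure is witnessed by $O(\ell)$ points, namely a center and one point in each of its boxes. Any point whose deletion restores the property must be one of these. By exchangeability, $\Prob(\CalG'\setminus\CalG)\le C(\ell/n)\Prob(\CalG^c)$.

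(b) If the claim fails, then for some $1\le t\le n^{1-4\eta}$ there are $t$ intervals in each of the two coordinates whose product set contains at least $bt$ points. The probability of this is at most
\[
\sum_{t\le n^{1-4\eta}}n^{2t}\binom{2n}{bt}\big(2tn^{\eta-1}\big)^{2bt}
\le\sum_{t\ge1}\big[n^2(8e\,n^{-2\eta})^b\big]^t\le\frac1n .
\]

(c) Condition on $\Bx_i$, and let $\xi$ be one of the independent summands, with $\tau=\tau_{ii'}$. Put $\lambda=\ell/(4\theta)$. Since $(d-1)q\ge2$, we have $\xi\le\theta\tau/\ell$, and so $\lambda\xi\le\tau/4$. By \eqref{eq:tau} and $e^{1/4}<2$,
\[
\E e^{\lambda\xi}\le1+\lambda L^{-q}\,\E\big[\tau^{(d-1)q}e^{\tau/4}\big]\le1+C\lambda L^{2-q}/n .
\]
As $L^{2-q}\to0$, the sum exceeds $\rho$ with probability at most $e^{-\lambda\rho/2}=e^{-3\ell}$. A union bound over $i$ completes the proof.\qed

\end{document}
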